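# Dualities Associated to Non-Associative Operations on $\overline R$

Claude

*Autonomous unpublished manuscript*

Martínez-Legaz and Singer represented by coupling functions the dualities $\Delta:\overline R^X\to\overline R^W$ associated to a commutative, associative operation $*$ on $\overline R$ which has a neutral element and preserves infima. Assuming only that $*$ preserves infima in its first variable, we give a necessary and sufficient condition for a representation by coupling functions. The representation is explicit when the iterated products starting from some point are dense. When they are dense for every real starting point, we classify the $*$-dualities: up to a non-decreasing change of scale, they are the Fenchel–Moreau conjugations whose couplings take values in $\overline R$, or in $\Sigma\cup\{\pm\infty\}$ for a submonoid $\Sigma$ of the integers, or in $\{-\infty,0\}$. All these sets occur. The proof extends Hölder's theorem to monoids of non-decreasing surjections of the line with disjoint graphs. For infinite $X$, we also determine all operations for which the original representation holds.

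*Keywords:* Generalized conjugation, dualities, coupling functions, Hölder's theorem.

*2020 Mathematics Subject Classification:* 06A15, 06F05, 39B12, 49N15.

## 1. Introduction

The axiomatic theory of conjugation asks which properties of an operator force it to be given by a coupling function, that is, by a function $\psi:X\times W\to\overline R=[-\infty,+\infty]$. Throughout, $X$ and $W$ are non-empty sets, $\inf\emptyset=+\infty$, $\sup\emptyset=-\infty$, and operations on functions are pointwise. For a binary operation $*$ on $\overline R$ we put $a\,\overline*\,c=-((-a)*c)$. In the terminology of Martínez-Legaz and Singer [11]:

a) $\Delta:\overline R^X\to\overline R^W$ is a *duality* if, for every family $\{f_i\}_{i\in I}$, possibly empty,
$$(\inf_{i\in I}f_i)^\Delta=\sup_{i\in I}f_i^\Delta;\tag{1.1}$$

b) a duality is a *$*$-duality* if
$$(f*d)^\Delta=f^\Delta\,\overline*\,d\qquad(f\in\overline R^X,\ d\in\overline R);\tag{1.2}$$

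c) $*$ satisfies *condition $(\alpha)$* if, for every family $\{b_i\}_{i\in I}$, possibly empty,
$$(\inf_{i\in I}b_i)*c=\inf_{i\in I}(b_i*c)\qquad(c\in\overline R).\tag{1.3}$$

The main theorem of [11], theorem 4.14, assumes $(\alpha)$ and *condition $(r)$*: $*$ is commutative, associative and has a neutral element. It states that the $*$-dualities are exactly the mappings
$$f^\Delta(w)=\sup_{x\in X}\{\psi(x,w)\,\overline*\,f(x)\},\tag{1.4}$$
and that $\Delta$ determines $\psi$. For the upper addition $\dot+$, in which $+\infty$ is absorbing, this is Singer's characterization [15] of the Fenchel–Moreau conjugations
$$h^{c(\psi)}(w)=-\inf_{x\in X}\{h(x)\dot+(-\psi(x,w))\}.\tag{1.5}$$

The abstract setting proposed in the appendix of [11] was pursued in [6]. Commutativity can be dropped from $(r)$ when both infinite distributive laws hold, since homomorphisms between free modules over a unital quantale are given by matrices ([7]; [14], theorem 5.19). The representation theorems of idempotent analysis [3], [8] allow more general domains, but their scalars are also associative and have a unit. For arbitrary dualities there is a representation by functions of three variables ([10]; [1], theorem 2.1). In [11], theorem 4.7, a left neutral element is used to obtain (1.4) without associativity, but there the converse may fail.

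In the present paper we remove condition $(r)$ while keeping an equivalence and a unique coupling function.

In Section 2 we shall reduce the study of $*$-dualities to that of the *multipliers* of $*$.

In Section 3 we shall show that, under $(\alpha)$, a representation by coupling functions exists if and only if the multipliers are totally ordered. We make it explicit when one orbit of $*$ is dense (theorem 3.5); this contains theorem 4.14 of [11]. For infinite $X$, we also find all operations for which (1.4) itself describes the $*$-dualities. The arguments of this section are elementary.

In Section 4 we shall extend Hölder's theorem on free actions on the line to monoids of mappings which need not be injective.

Finally, in Section 5 we shall prove our principal result (theorems 5.4 and 5.6). It classifies the $*$-dualities of all operations which satisfy $(\alpha)$ and for which every real number has a dense orbit. No algebraic identity is assumed, yet these dualities turn out to be conjugations (1.5) in a suitable scale.

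## 2. Multipliers of a binary operation on $\overline R$

Let $\mathcal E$ be the set of mappings $g:\overline R\to\overline R$ which preserve the infima of all families. Equivalently, $g$ is non-decreasing, right continuous and $g(+\infty)=+\infty$. Thus two members of $\mathcal E$ which agree on a dense set are equal. We write composition as juxtaposition and order mappings pointwise.

Put $k_c(a)=a*c$, so that $(\alpha)$ says that every $k_c$ belongs to $\mathcal E$. Let $K$ consist of the identity and all finite compositions of the mappings $k_c$.

**Definition 2.1.** Let $*$ satisfy $(\alpha)$.

a) The *orbit* of $a\in\overline R$ is $K(a)=\{k(a)\mid k\in K\}$. A point whose orbit is dense in $\overline R$ is a *generator*.

b) A *multiplier* of $*$ is a mapping $g\in\mathcal E$ such that
$$g(a*c)=g(a)*c\qquad(a,c\in\overline R).\tag{2.1}$$

The multipliers form a monoid $M(*)$ under composition, and they commute with all members of $K$. Let $\varphi_{x,a}\in\overline R^X$ be equal to $a$ at $x$ and to $+\infty$ elsewhere. Part a) of the next lemma is known [10]; we include its short proof.

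**Lemma 2.2.** a) *The formula*
$$-f^\Delta(w)=\inf_{x\in X}g_{x,w}(f(x))\tag{2.2}$$
*gives a one-to-one correspondence between dualities $\Delta$ and families $\{g_{x,w}\}\subseteq\mathcal E$. Its inverse is*
$$g_{x,w}(a)=-(\varphi_{x,a})^\Delta(w).\tag{2.3}$$

b) *If $*$ satisfies $(\alpha)$, then a duality $\Delta$ is a $*$-duality if and only if all $g_{x,w}$ are multipliers.*

**Proof.** a) If $\Delta$ is a duality, the mappings (2.3) belong to $\mathcal E$, because $\varphi_{x,\inf a_i}=\inf_i\varphi_{x,a_i}$. Applying (1.1) to $f=\inf_x\varphi_{x,f(x)}$ gives (2.2). Conversely, (2.2) defines a duality for any family in $\mathcal E$, and the choice $f=\varphi_{x,a}$ gives (2.3).

b) Condition (1.2) can be written as
$$-(f*d)^\Delta(w)=(-f^\Delta(w))*d.\tag{2.4}$$
By $(\alpha)$ we have $+\infty*d=+\infty$, so $\varphi_{x,a}*d=\varphi_{x,a*d}$. Hence (2.4) implies (2.1) for each $g_{x,w}$. Conversely, (2.1), (2.2) and (1.3) imply (2.4). $\square$

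**Remark 2.3.** After theorem 4.16 of [11], it is left undecided whether (1.4) is a $*$-duality when $*$ is commutative and satisfies $(\alpha)$. By lemma 2.2, this happens if and only if $(a*b)*c=a*(b*c)$ for all $b,c\in\overline R$ and all values $a$ of $-\psi$.

## 3. Representations of $*$-dualities by coupling functions

**Definition 3.1.** Let $N\subseteq\overline R$, and let $\diamond:N\times\overline R\to\overline R$ be non-decreasing in its first variable. We say that $(N,\diamond)$ *represents* $*$ if, for all $X$ and $W$, the formula
$$f^\Delta(w)=\sup_{x\in X}\{\psi(x,w)\,\overline\diamond\,f(x)\}=-\inf_{x\in X}\{(-\psi(x,w))\diamond f(x)\}\tag{3.1}$$
gives a one-to-one correspondence between the coupling functions $\psi:X\times W\to-N$ and the $*$-dualities.

In this language, theorem 4.14 of [11] says that $(\overline R,*)$ represents $*$ under $(\alpha)$ and $(r)$.

**Theorem 3.2.** *For an operation $*$ satisfying $(\alpha)$, the following statements are equivalent:*

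$1^\circ$. *Some pair $(N,\diamond)$ represents $*$.*

$2^\circ$. *$M(*)$ is totally ordered.*

**Proof.** By lemma 2.2,
$$(N,\diamond)\text{ represents }*\iff a\mapsto a\diamond(\cdot)\text{ is a bijection of }N\text{ onto }M(*).\tag{3.2}$$
For the direct implication in (3.2), take $X$ and $W$ to be singletons. Since $\diamond$ is non-decreasing in its first variable, $1^\circ$ implies $2^\circ$.

Assume $2^\circ$. Enumerate the rationals as $r_1,r_2,\dots$ and put $\theta(g)=\sum_n2^{-n}\arctan g(r_n)$. Distinct multipliers are comparable and differ at some rational, so $\theta$ is strictly increasing on $M(*)$. By (3.2), we may take $N=\theta(M(*))$ and $\theta(g)\diamond b=g(b)$. $\square$

**Corollary 3.3.** *Let $*$ satisfy $(\alpha)$. If, for any two non-empty open intervals, some orbit meets both of them, then some pair represents $*$.*

**Proof.** Suppose that $g,h\in M(*)$ are incomparable. By monotonicity and right continuity, $g<h$ on some open interval and $g>h$ on another. Let $K(u)$ meet both. If $g(u)\le h(u)$, then $g\le h$ on $K(u)$; otherwise $g\ge h$ on $K(u)$. Both cases are impossible. $\square$

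**Remark 3.4.** a) Statement $2^\circ$ can fail. For the commutative and associative operation $a*c=+\infty$, we have $M(*)=\mathcal E$.

b) By [11], theorems 2.17 and 3.7, passing to the dual mapping is a bijection from the $*$-dualities onto the dualities associated to another operation $\overline{*_l}$ satisfying $(\alpha)$. This bijection is an order isomorphism. Hence the hypothesis of corollary 3.3 may be checked for $\overline{*_l}$ instead of $*$. This covers the $\perp$-dualities of [11].

When there is a generator, the representation can be written down. Transporting a monoid of commuting mappings to their values at a generator is a standard device (see e.g. [13]).

**Theorem 3.5.** *Let $*$ satisfy $(\alpha)$ and have a generator $e$. Put*
$$a\diamond b=\inf\{k(a)\mid k\in K,\ k(e)\ge b\}.\tag{3.3}$$
*Let $N$ be the set of all $a\in\overline R$ such that, for every $l\in K$ and every family $\{l_i\}\subseteq K$,*
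$$\inf_il_i(e)\le l(e)\ \Longrightarrow\ \inf_il_i(a)\le l(a).\tag{3.4}$$
*Then, for a mapping $\Delta:\overline R^X\to\overline R^W$, the following statements are equivalent:*

$1^\circ$. *$\Delta$ is a $*$-duality.*

$2^\circ$. *There is a coupling function $\psi:X\times W\to-N$ for which (3.1) holds.*

*In this case $\psi$ is unique, and $\psi(x,w)=(\varphi_{x,e})^\Delta(w)$.*

*Moreover, $g\mapsto g(e)$ is an isomorphism of $M(*)$ onto $(N,\diamond)$. Thus $(N,\diamond)$ is associative and has the neutral element $e$. It is commutative if $*$ is.*

**Proof.** Since $K(e)$ is dense,
$$b=\inf\{k(e)\mid k\in K,\ k(e)\ge b\}\qquad(b\in\overline R).\tag{3.5}$$
Let $g\in M(*)$. Applying $g$ to (3.5), we get
$$g(b)=g(e)\diamond b.\tag{3.6}$$
Applying $g$ to the premise of (3.4), we get $g(e)\in N$.

Conversely, let $a\in N$ and $g(b)=a\diamond b$. For every family $\{l_i\}\subseteq K$,
$$g(\inf_il_i(e))=\inf_il_i(a).\tag{3.7}$$
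Indeed, "$\le$" holds because each $l_i$ takes part in the infimum (3.3), and "$\ge$" follows from (3.4).

By (3.5), every point of $\overline R$ has the form $b=\inf_il_i(e)$. So (3.7), applied to unions of families, shows that $g\in\mathcal E$. It also gives $g(e)=a$ and, by $(\alpha)$,
$$g(b*c)=g(\inf_ik_cl_i(e))=\inf_ik_cl_i(a)=g(b)*c.$$
Hence $a\mapsto a\diamond(\cdot)$ is a bijection of $N$ onto $M(*)$, with inverse $g\mapsto g(e)$. Now (3.2) and (2.3) give the equivalence and the formula for $\psi$. By (3.6), $(gh)(e)=g(e)\diamond h(e)$, so this bijection is an isomorphism.

Finally, let $*$ be commutative and $g,h\in M(*)$. Then each multiplier can be moved to either factor of a product, whence
$$gh(a*c)=g(a)*h(c)=hg(a*c).$$
The products $a*c$ include the dense set $K(e)\setminus\{e\}$, so $gh=hg$. $\square$

**Remark 3.6.** Suppose that $(\alpha)$ and $(r)$ hold, with neutral element $e$. Then $K(e)=\overline R$, and each $b\mapsto a*b$ is a multiplier taking the value $a$ at $e$. Hence $N=\overline R$ and, by (3.6), $\diamond=*$. Thus theorem 3.5 contains theorem 4.14 of [11].

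Next we determine when no change of operation is needed. Here even $(\alpha)$ is not assumed. For a two-sided neutral element, the implication $2^\circ\Rightarrow1^\circ$ below is the result on quantales recalled in Section 1.

**Theorem 3.7.** *Let $X$ be infinite, and let $*$ be any binary operation on $\overline R$. The following statements are equivalent:*

$1^\circ$. *The $*$-dualities $\overline R^X\to\overline R^W$ are exactly the mappings (1.4), where $\psi$ is an arbitrary coupling function.*

$2^\circ$. *$*$ is associative, has a left neutral element $e$, and preserves infima in each variable.*

*In this case, $\psi$ is unique for every $*$-duality if and only if $e$ is also right neutral.*

**Proof.** Assume $2^\circ$. Each $\lambda_a:b\mapsto a*b$ is a multiplier. Every multiplier $g$ has this form, since $g(b)=g(e*b)=g(e)*b$. So lemma 2.2 gives $1^\circ$, and uniqueness amounts to the injectivity of $a\mapsto\lambda_a$. Since $\lambda_{a*e}=\lambda_a$ and $\lambda_a(e)=a*e$, this holds if and only if $a*e=a$ for all $a$.

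Assume $1^\circ$. By (2.4), the mappings $T:\overline R^X\to\overline R$ which preserve infima and satisfy $T(f*d)=T(f)*d$ are exactly those of the form
$$T(f)=\inf_{x\in X}\{\kappa(x)*f(x)\}\qquad(\kappa\in\overline R^X).\tag{3.8}$$
Taking $\kappa$ and $f$ constant, we see that $*$ is associative and preserves infima in its second variable.

Fix $x_0\ne x_1$ in $X$, and let $\kappa$ correspond to $T(f)=f(x_0)$. The choice $f=\varphi_{x_0,b}$ shows that $e=\kappa(x_0)$ is left neutral. The choice $f=\varphi_{x_1,b}$ shows that $z=\kappa(x_1)$ satisfies $z*b=+\infty$ for all $b$. Therefore
$$+\infty*d=(z*d)*d=z*(d*d)=+\infty.$$
Finally, (3.8) with $\kappa\equiv e$ gives $(\inf_xf(x))*d=\inf_x(f(x)*d)$ for all $f$. As $X$ is infinite, $k_d$ is non-decreasing and right continuous. Hence $(\alpha)$ holds. $\square$

**Example 3.8.** a) Following a construction of [5], put $a*c=+\infty$ if $a\ge1$ and $c\ge0$, and $a*c=\max(a,c)$ otherwise. A product of three factors, bracketed either way, is $+\infty$ if a factor $\ge1$ precedes a factor $\ge0$, and is their maximum otherwise. So $2^\circ$ holds, with neutral element $-\infty$, although $1*0\ne0*1$. In particular, the multipliers of an operation with a generator need not commute.

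b) Put $a*c=+\infty$ if $a>0$ and $c>0$, and $a*c=\max(a,c)$ otherwise. This operation is associative, has a neutral element and satisfies $+\infty*c=+\infty$. It does not satisfy $(\alpha)$, so $1^\circ$ fails. Thus the equivalence stated without proof in [11], remark 4.15 a), needs an additional distributivity assumption.

## 4. Monoids of surjections with disjoint graphs

A non-decreasing surjection $R\to R$ is continuous. We call a set $S$ of such mappings a *disjoint monoid* if it contains the identity, is closed under composition, and any two of its members which agree at one point are equal.

By the intermediate value theorem, two distinct members $s,t$ satisfy $s<t$ everywhere or $s>t$ everywhere. So they can be compared at any single point. If $s>\mathrm{id}$, then $s^n(a)\to+\infty$ for every $a$, since a finite limit would be a fixed point. Likewise, $s^n(a)\to-\infty$ if $s<\mathrm{id}$.

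For groups, the next theorem is Hölder's (see [12], section 2.2.4, and also [4]). Step 1 of the proof is classical. For semigroups, the obstruction to injectivity in that construction consists of the "anomalous pairs" of Alimov [2]. The new point is Step 2, which excludes them without using inverses.

**Theorem 4.1.** *Every disjoint monoid $S$ is commutative, and there is a strictly increasing mapping $\tau:S\to R$ such that*
$$\tau(st)=\tau(s)+\tau(t)\qquad(s,t\in S).\tag{4.1}$$

**Proof.** We may suppose that $S\ne\{\mathrm{id}\}$. Replacing each $s$ by $a\mapsto-s(-a)$ if necessary, we may fix $g\in S$ with $g>\mathrm{id}$. Put $S_+=\{s\in S\mid s\ge\mathrm{id}\}$.

*Step 1: construction of $\tau$ on $S_+$.* Let $\nu(s)$ be the largest integer $m\ge0$ with $g^m\le s$. Then $\nu$ is non-decreasing and
$$\nu(s)+\nu(t)\le\nu(st)\le\nu(s)+\nu(t)+2.\tag{4.2}$$
By superadditivity, $\tau(s)=\lim_n\nu(s^n)/n$ exists, and it is finite by (4.2). The function $\tau$ is non-decreasing, $\tau(s^m)=m\tau(s)$ and $\tau(g)=1$. If $s>\mathrm{id}$, then $s^m\ge g$ for some $m$, so $\tau(s)>0$.

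Since $st$ and $ts$ are comparable, repeated interchanges of adjacent factors show that $(st)^n$ lies between $s^nt^n$ and $t^ns^n$. Together with (4.2), this proves (4.1) on $S_+$.

*Step 2: $\tau$ is strictly increasing on $S_+$.* It suffices to consider $\mathrm{id}<s<t$. Put $y_0=0$, and let $y_{j+1}$ be the least solution of
$$s(y_{j+1})=t(y_j).\tag{4.3}$$
Since $t(y_j)>s(y_j)$, the sequence $(y_j)$ is increasing. A finite limit $y$ would satisfy $s(y)=t(y)$. Hence $y_n\ge s(0)$ for some $n\ge1$. We claim that
$$t^n\ge s^{n+1}.\tag{4.4}$$

Suppose first that $st\le ts$, so that $s^jt\le ts^j$ for all $j$. Then $t^j(0)\ge s^j(y_j)$ for all $j$. Indeed, this holds for $j=0$, and by induction
$$t^{j+1}(0)\ge ts^j(y_j)\ge s^jt(y_j)=s^{j+1}(y_{j+1}).$$
Thus $t^n(0)\ge s^n(y_n)\ge s^{n+1}(0)$, which gives (4.4).

Suppose now that $ts\le st$. By surjectivity, choose $u$ with $s^n(u)=0$, and put $v_j=s^{n-j}t^j(u)$ for $0\le j\le n$. For $j<n$,
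$$s(v_{j+1})=s^{n-j}t\,t^j(u)\ge t\,s^{n-j}t^j(u)=t(v_j).$$
Since $v_0=y_0$, the minimality in (4.3) gives $v_j\ge y_j$ by induction. Hence $t^n(u)=v_n\ge s(0)=s^{n+1}(u)$, which again gives (4.4).

By (4.4), $n\tau(t)\ge(n+1)\tau(s)$, so $\tau(t)>\tau(s)$. In particular $\tau$ is injective on $S_+$, and (4.1) shows that $S_+$ is commutative.

*Step 3: extension to $S$.* For $s\in S$ we have $sg^m\in S_+$ for all large $m$. Thus $gsg^m=sg^{m+1}$, and the surjectivity of $g^m$ gives $gs=sg$. For $s,t\in S$ and large $m$, the elements $sg^m$ and $tg^m$ commute. So $stg^{2m}=tsg^{2m}$, whence $st=ts$.

Finally, put $\tau(s)=\tau(sg^m)-m$ for large $m$. This does not depend on $m$ and satisfies (4.1). It is strictly increasing, because $s<t$ implies $sg^m<tg^m$. $\square$

The set $G=\tau(S)-\tau(S)$ is a subgroup of $R$. So it is $\{0\}$, infinite cyclic, or dense. In the second case we rescale $\tau$ so that $G=Z$, the group of integers, and we use the inverse limit construction familiar from dynamical systems.

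**Proposition 4.2.** *If $G=\{0\}$ or $G=Z$, there is a non-decreasing surjection $p:R\to R$ such that*
$$s(p(t))=p(t+\tau(s))\qquad(s\in S,\ t\in R).\tag{4.5}$$

**Proof.** If $G=\{0\}$, take $p=\mathrm{id}$. Let $G=Z$. After a reflection as above, we may suppose that $\tau$ takes a positive value. Then there are $g,h\in S$ with $\tau(g)=m\ge1$ and $\tau(h)=m+1$. Consider
$$L=\{(u_n)_{n\ge0}\mid u_n\in R,\ g(u_{n+1})=u_n\},$$
ordered coordinatewise. This order is total: if $u_n<v_n$, then $u_j\le v_j$ for $j\le n$ and $u_j<v_j$ for $j>n$.

Each coordinate mapping $L\to R$ is onto, so $L$ has no endpoints. For every $n$ and every rational $r$, choose an element with $u_n=r$. This gives a countable set having a member strictly between any two distinct elements of $L$. By the continuity of $g$, non-empty subsets of $L$ which are bounded above have coordinatewise suprema in $L$. By Cantor's characterization of the real line, $L$ is order isomorphic to $R$.

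Since $S$ is commutative, each $s\in S$ acts coordinatewise on $L$, by a non-decreasing mapping $\hat s$. The mapping $\hat g$ is bijective, its inverse being the shift. Since $\tau$ is injective, $h^m=g^{m+1}$, so $\hat h$ is bijective too. Put $\sigma=\hat h\hat g^{-1}$.

If $\tau(s)=n\ge0$, then $sg^n=h^n$. If $\tau(s)=-n<0$, then $sh^n=g^n$. In both cases
$$\hat s=\sigma^{\tau(s)}.$$
In particular $\sigma^m=\hat g>\mathrm{id}$, so $\sigma(u)>u$ for all $u\in L$. An increasing homeomorphism of the line with this property is conjugate to $t\mapsto t+1$. Thus there is an order isomorphism $\ell:R\to L$ with $\sigma(\ell(t))=\ell(t+1)$. Take for $p(t)$ the coordinate of index $0$ of $\ell(t)$. $\square$

In the dense case, the usual semi-conjugacy can be adapted as follows.

**Proposition 4.3.** *If $G$ is dense, there is a non-decreasing surjection $\pi:R\to R$ such that*
$$\pi(s(b))=\pi(b)+\tau(s)\qquad(s\in S,\ b\in R).\tag{4.6}$$
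*Moreover, $\pi k-\pi$ is constant for every non-decreasing $k:R\to R$ which commutes with all members of $S$.*

**Proof.** Put
$$A(b)=\{\tau(t)-\tau(s)\mid s,t\in S,\ s(b)\le t(0)\},\qquad\pi(b)=\inf A(b).$$
Using powers of an element other than the identity, we see that $A(b)\ne\emptyset$ and that $s'(b)>t'(0)$ for some $s',t'\in S$. If $s(b)\le t(0)$, then
$$st'(0)\le ss'(b)=s's(b)\le s't(0),$$
so $\tau(t)-\tau(s)\ge\tau(t')-\tau(s')$. Thus $\pi$ is finite, and it is clearly non-decreasing.

Let $r\in S$. The inequality $s(r(b))\le t(0)$ gives $\tau(t)-\tau(s)-\tau(r)\in A(b)$. The inequality $s(b)\le t(0)$ gives $s(r(b))\le rt(0)$. Hence $A(r(b))=A(b)+\tau(r)$, which proves (4.6).

Solving $s(b)=t(0)$ for $b$, we see that the range of $\pi$ contains the dense set $\pi(0)+G$. Being monotone, $\pi$ is therefore continuous and onto.

Now let $k$ be as stated, and suppose that $\pi(b)-\pi(a)>\tau(t)-\tau(s)$. By (4.6), $s(b)>t(a)$. Applying $k$ and then $\pi$, we obtain $\pi(k(b))-\pi(k(a))\ge\tau(t)-\tau(s)$. As $G$ is dense,
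$$\pi(k(b))-\pi(k(a))\ge\pi(b)-\pi(a).$$
Interchanging $a$ and $b$ gives equality. $\square$

## 5. Dualities associated to transitive operations

**Definition 5.1.** An operation satisfying $(\alpha)$ is *transitive* if every real number is a generator.

**Example 5.2.** Let $*$ satisfy $(\alpha)$.

a) If $a*R$ is dense in $\overline R$ for every real $a$, then $*$ is transitive. This applies to $\dot+$.

b) Suppose that $*$ is real-valued and separately continuous on $R\times R$, and that for each real $a$ there are real $c,c'$ with $a*c<a<a*c'$. Then $*$ is transitive.

Indeed, each $b*R$ with $b$ real is an interval containing $b$. So the iterated products of $a$ with real numbers form an interval $J$. If $b=\sup J$ were finite, we could choose $c'$ with $b*c'>b$. Then $b'*c'>b$ for $b'\in J$ close to $b$, a contradiction. Similarly, $\inf J=-\infty$.

From now on, non-decreasing surjections of $R$ are extended to $\overline R$ by fixing $\pm\infty$; they then belong to $\mathcal E$. Define $\omega_+,\omega_-\in\mathcal E$ by
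$$\omega_\pm(a)=a\dot+(\pm\infty).$$
Thus $\omega_+$ is identically $+\infty$ and is always a multiplier, while $\omega_-(a)=-\infty$ for all $a<+\infty$.

**Lemma 5.3.** *Let $*$ satisfy $(\alpha)$ and be transitive, and put $S=M(*)\setminus\{\omega_+,\omega_-\}$.*

a) *$S$ is a disjoint monoid.*

b) *If $S\ne\{\mathrm{id}\}$, then every $k\in K\setminus\{\omega_+,\omega_-\}$ maps $R$ into $R$ and fixes $\pm\infty$. Moreover, $\omega_-\in M(*)$.*

**Proof.** a) By (3.6), two multipliers which agree at a generator are equal. Let $g\in S$. Comparing $g$ with $\omega_+$, we get $g(a)<+\infty$ for all real $a$. As $g\ne\omega_-$, there is a real $a_1$ for which $g(a_1)$ is real. The range of $g$ contains the dense set $K(g(a_1))$. Hence $g$ is continuous, maps $\overline R$ onto $\overline R$, and fixes $-\infty$.

Suppose that $g(a_0)=-\infty$ for some real $a_0$. Choose $k\in K$ with $a_1<k(a_0)<+\infty$. Then $k(-\infty)=g(k(a_0))$ is real, so $-\infty$ is a generator. Since $g$ and the identity agree at $-\infty$, they are equal, a contradiction.

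Thus $S$ consists of non-decreasing surjections of $R$. It is closed under composition and contains the identity. It is disjoint because all real numbers are generators.

b) Fix $s\in S\setminus\{\mathrm{id}\}$ and $k\in K$. Each of the sets $U_\pm=\{a\in R\mid k(a)=\pm\infty\}$ is empty, a half-line, or $R$. Since $ks=sk$, we have $a\in U_\pm$ if and only if $s(a)\in U_\pm$. But all sequences $(s^n(a))$ with $a\in R$ tend to the same infinity, so $U_\pm$ cannot be a half-line.

Hence $k=\omega_+$, or $k=\omega_-$, or $k(R)\subseteq R$. In the last case $k(-\infty)<+\infty$ is a fixed point of $s$, so it equals $-\infty$. In all three cases $k$ commutes with $\omega_-$. $\square$

**Theorem 5.4.** *Let $*$ satisfy $(\alpha)$ and be transitive. Then there are a non-decreasing surjection $p:R\to R$ and a set $V$ of one of the forms*

(i) $V=\overline R$,

(ii) $V=\Sigma\cup\{-\infty,+\infty\}$, *where $\Sigma$ is a submonoid of $(Z,+)$,*

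(iii) $V=\{-\infty,0\}$,

*such that, for all $X$, $W$ and $\Delta:\overline R^X\to\overline R^W$, the following statements are equivalent:*

$1^\circ$. *$\Delta$ is a $*$-duality.*

$2^\circ$. *There is a coupling function $\psi:X\times W\to V$ such that*
$$(p\circ h)^\Delta(w)=-p\bigl(-h^{c(\psi)}(w)\bigr)\qquad(h\in\overline R^X,\ w\in W).\tag{5.1}$$

*The function $\psi$ is unique, and every $\psi:X\times W\to V$ arises from exactly one $\Delta$.*

*In case* (i), *$p$ is bijective and there is a function $\lambda:\overline R\to\overline R$ such that*
$$a*c=p\bigl(p^{-1}(a)\dot+\lambda(c)\bigr)\qquad(a,c\in\overline R).\tag{5.2}$$

**Proof.** Take $S$ from lemma 5.3, and $\tau$ and $G$ from Section 4. We first find $p$ and $V$ such that the multipliers are exactly the mappings $g_\gamma$, $\gamma\in-V$, determined by
$$g_\gamma(p(t))=p(t\dot+\gamma)\qquad(t\in\overline R).\tag{5.3}$$
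Note that $g_{\pm\infty}=\omega_\pm$ for any choice of $p$.

*Case 1: $G$ is not dense.* Take $p$ from proposition 4.2, and put $\Sigma=-\tau(S)$. If $\omega_-\in M(*)$, we obtain (5.3) with $V$ of the form (ii). Otherwise $S=\{\mathrm{id}\}$, by lemma 5.3 b), and we obtain (iii).

*Case 2: $G$ is dense.* Take $\pi$ from proposition 4.3. We claim that $\pi$ is injective.

Suppose that $\pi$ is constant on a non-empty open interval $J$, and let $a=\max\pi^{-1}(0)$. By transitivity, $k(a)\in J$ for some $k\in K$. By lemma 5.3 b), $k$ is real-valued on $R$. By right continuity, $k(b)\in J$ for some real $b>a$. Proposition 4.3 then gives the contradiction
$$0=\pi(k(b))-\pi(k(a))=\pi(b)-\pi(a)>0.$$

Put $p=\pi^{-1}$. By lemma 5.3 b) and proposition 4.3, each $k_c$ is either one of $\omega_\pm$ or of the form $p(t)\mapsto p(t+\lambda(c))$ with $\lambda(c)$ real. This proves (5.2). Consequently, all mappings (5.3) with $\gamma\in\overline R$ are multipliers. By (4.6) there are no others. So $V=\overline R$.

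In both cases, distinct values of $\gamma$ give distinct mappings $g_\gamma$, since $p$ is not periodic. By lemma 2.2, the $*$-dualities correspond bijectively to the functions $\psi:X\times W\to V$, through
$$-f^\Delta(w)=\inf_{x\in X}g_{-\psi(x,w)}(f(x)).$$
For $f=p\circ h$, the right-hand side equals
$$\inf_{x\in X}p\bigl(h(x)\dot+(-\psi(x,w))\bigr)=p\bigl(-h^{c(\psi)}(w)\bigr),$$
because $p\in\mathcal E$. Every $f\in\overline R^X$ has the form $p\circ h$, so the proof is complete. $\square$

**Corollary 5.5.** *Let $*$ satisfy $(\alpha)$ and be transitive, and let $X$ and $W$ be finite. If there are uncountably many $*$-dualities $\overline R^X\to\overline R^W$, then $*$ has the form (5.2) for some increasing homeomorphism $p$.*

**Proof.** In cases (ii) and (iii), there are only countably many functions $X\times W\to V$. $\square$

The list in theorem 5.4 cannot be shortened, and case (ii) occurs already for quite regular operations.

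**Theorem 5.6.** *For each set $V$ of the form* (i), (ii) *or* (iii)*, there is a transitive operation satisfying $(\alpha)$ for which the conclusion of theorem 5.4 holds with this $V$. In case* (ii)*, the operation can be chosen commutative, non-decreasing in each variable, and real-valued and continuous on $R\times R$.*

**Proof.** For (i), take $\dot+$.

For (iii), take the operation of [11], remark 4.8 c), namely $a*c=c$ for $a<+\infty$ and $+\infty*c=+\infty$. It satisfies $(\alpha)$ and is transitive. If $g\ne\omega_+$ is a multiplier, choose $a$ with $g(a)<+\infty$. Then $a<+\infty$, and $g(c)=g(a*c)=g(a)*c=c$ for all $c$. So $M(*)=\{\mathrm{id},\omega_+\}$.

For (ii), put $\Gamma=-\Sigma$ and $I=[0,\frac12]$. For $A\subseteq Z$, let
$$p_A(t)=2\int_0^t\mathbf 1_{R\setminus(A+I)}(u)\,du.$$
This is a non-decreasing surjection of $R$. Its fibres with more than one point are exactly the intervals $n+I$, $n\in A$.

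Put $p=p_\Gamma$ and $q=p_Z$. Then $q(t+n)=q(t)+n$ for $n\in Z$. Since $q$ is constant on the fibres of $p$, we have $q=\rho p$ for a non-decreasing surjection $\rho$ of $R$, with $\rho(0)=0$. Define
$$a*c=p\bigl(\rho(a)\dot+\rho(c)\bigr).\tag{5.4}$$
This operation satisfies $(\alpha)$ and has the stated regularity. It is transitive, since $a*R=R$ for real $a$. Both $\omega_+$ and $\omega_-$ are multipliers.

Let $\gamma\in\Gamma$. As $\Gamma+\gamma\subseteq\Gamma$, translation by $\gamma$ maps each fibre of $p$ into a fibre. So (5.3) defines a non-decreasing surjection $g_\gamma$, and $\rho g_\gamma=\rho+\gamma$. Therefore
$$g_\gamma(a*c)=p\bigl((\rho(a)+\gamma)\dot+\rho(c)\bigr)=g_\gamma(a)*c.$$

Conversely, let $s$ be a multiplier other than $\omega_\pm$. By lemma 5.3 a), $\gamma=\rho(s(0))$ is real. The identity $s(0*c)=s(0)*c$ and the surjectivity of $\rho$ give
$$s(p(t))=p(t+\gamma)\qquad(t\in R).$$
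Since $p$ is constant on $I$, it is constant on $\gamma+I$. This forces $\gamma\in\Gamma$.

So the multipliers are exactly the $g_\gamma$ with $\gamma\in-V$, and the last part of the proof of theorem 5.4 applies. $\square$

**Remark 5.7.** a) The ordered monoid $V\cap R$ is isomorphic to $S$ with the order reversed. Hence, in case (ii), $*$ determines $\Sigma$ up to a positive factor, and there are infinitely many essentially different cases. For example, (5.4) with $\Sigma=\{0,2,3,4,\dots\}$ is a commutative operation, continuous on $R\times R$, for which $2$ and $3$ are admissible values of the coupling function while $1$ and $-2$ are not.

b) For a minimal group of increasing homeomorphisms of the line, Hölder's theorem gives a known trichotomy: its centralizer among such homeomorphisms is trivial, infinite cyclic, or conjugate to the group of all translations (compare [9]). Theorems 5.4 and 5.6 extend this to minimal monoids of non-decreasing, right continuous mappings. The submonoids of $Z$ which are not groups are the additional possibilities.

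c) In theorem 5.4, transitivity cannot be replaced by the existence of one generator. The multipliers (5.3) commute, whereas those of example 3.8 a) do not.
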